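# How Many Answers Replace a Program? Sharp Limits of Rare Program Supervision for Gaussian Reasoning Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kervadec et al. argue that supervising reasoning programs saves samples in Visual Question Answering (VQA), by comparing two upper bounds for a mixture of reasoning modes. They leave the soft-max gate and the case of rare annotations for future work. We prove matching lower and upper bounds covering both, in a Gaussian version of their model. It has $R$ modes, isotropic questions in dimension $m$, a fixed number $A$ of answers and nearly uncorrelated reasoning modules. Each of $R,m$ grows faster than any power of the logarithm of the other.

Given $k$ annotated examples, the number of answer-only examples needed is governed by $\Lambda=(1/\ln R+4k/(Rm))^{-1}$. For known modules and $k=o(Rm/\ln\ln(Rm))$, learners that access the answers by statistical queries need sample size $Rm\,e^{(1+o(1))\Lambda}$, and a polynomial-time algorithm attains this. For unrestricted learners and $k=o(Rm)$, accuracy jumps from chance to one at $Rm\ln\Lambda/(2\ln A)$. In this model, full supervision therefore saves a factor $R^{1+o(1)}$ for query learners and only $\Theta(\ln\ln R)$ for unrestricted ones.

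## 1 Introduction

A VQA model must decide which form of reasoning a question calls for, and then apply it to an image. Kervadec et al. [1] describe this as a mixture of reasoning modes, selected by a soft-max over dot products with Gaussian centres. A program annotation reveals the mode. After removing the soft-max, they compare upper bounds for wide two-layer networks and obtain a saving of order $\sqrt m$, where $m$ is the embedding dimension.

As they note, a comparison of upper bounds does not determine the true saving. It also does not say what happens when only a few examples carry a program.

We study both questions with the soft-max kept, in the model of Section 3. The benefit of programs turns out to be almost entirely computational. For example, $k=Rm/(4\ln R)$ annotations are too few to beat chance on their own, and they leave the information-theoretic threshold unchanged to first order. With known modules, they nevertheless lower the sample size needed by statistical query learners from $R^{2+o(1)}m$ to $R^{3/2+o(1)}m$.

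Our contributions are: **(i)** a statistical query lower bound against learners with unrestricted access to the annotated examples; **(ii)** a polynomial-time learner, for known modules, with the same exponent; **(iii)** the information-theoretic threshold, with its leading constant, for every $k=o(Rm)$.

## 2 Related Work

**Intermediate supervision** — The analysis in [1] extends the network bounds of [2, 3]. Altabaa et al. [4] give an upper bound for finite classes learned from a mixture of annotated and plain examples, in which the two contributions add. Yi et al. [5] and Azar and Nadler [6] show that supervision can reduce computational gaps in sparse two-class Gaussian problems. Our gap comes from the number of modes, and we determine its exponent as a function of the annotation budget.

**Coarse labels and multiclass teachers** — With known modules, an answer is a coarse label for the mode. Fotakis et al. [7] simulate fine-label queries from coarse labels with polynomial overhead. Diakonikolas et al. [8] construct instances with partial labels that are hard for statistical queries. Bayes-optimal learning curves are known for multiclass teachers with a fixed number of classes [9]. For committee machines, message passing shows a gap that grows with the width [10]. To our knowledge, neither of our two trade-offs appears in this literature.

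**Techniques** — Deriving an all-or-nothing transition from concavity of entropy follows Niles-Weed and Zadik [11], and our conditional second moment is in the spirit of [12]. The query lower bound applies the average-correlation argument of [13] to gradients under a posterior, and combines it with concentration for log-concave measures [14]. The exponent of Gaussian cap intersections is familiar from the noise stability of plurality [15]. Restricting examples to a slab is a standard localization device [16].

## 3 Reasoning modes and rare program supervision

**Assumption 1 (Gaussian reasoning modes).** The unknown centres $\gamma_1,\dots,\gamma_R$ are i.i.d. $N(0,I_m)$. An example has a question $q\sim N(0,I_m)$ and an independent visual input $v$ of known law. Its mode $z$ and answer $y$ satisfy
$$\mathbb P(z=r\mid q,v)=\pi_r(q)=\frac{e^{\gamma_r^Tq}}{\sum_se^{\gamma_s^Tq}},\qquad y=g_z(v).$$
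The reasoning modules $g_r$ take values in $\{1,\dots,A\}$, with $A\ge2$ fixed.

This is the mixture $\sum_r\pi_rg_r(v)$ of [1], with one-hot modules and an answer drawn from the resulting distribution.

**Assumption 2 (Distinct modules).** The matrix $G_{rs}=A\,\mathbb P(g_r(v)=g_s(v))-1$ has off-diagonal entries that are uniformly $o(1)$, and eigenvalues between two positive constants.

For example, signs of distinct multilinear monomials of a standard Gaussian $v$ give $A=2$ and $G=I$.

**Assumption 3 (Scaling).** We let $R,m\to\infty$ so that $\ell=\ln(Rm)$ is both $R^{o(1)}$ and $m^{o(1)}$.

This includes $R=m^c$ for every $c>0$.

**Training data** — The learner receives a set $S$ of $k$ annotated examples $(q,v,y,z)$, and $n$ plain examples $(q,v,y)$. Its *accuracy* is the probability of answering a fresh example correctly, averaged over all randomness, including the centres. Put
$$L=\ln R,\qquad t=\sqrt{2L},\qquad \alpha=\frac{kL}{Rm},\qquad \Lambda=\frac{L}{1+4\alpha}.$$

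**Known and unknown modules** — Modules are *known* if they are given to the learner. They are *unknown* if they are drawn, independently of the centres, from a known prior on tuples satisfying Assumption 2 uniformly. In that case we require that they lie in a class having, for every $\delta>0$, a $\delta$-net of size $e^{C_\delta m}$ for the distance $\mathbb P(g(v)\ne g'(v))$. Linear threshold functions in dimension $O(m)$ have such nets.

**Query learners** — Let $P_0$ be the law of $(q,v,y)$ when $y$ is uniform and independent of $(q,v)$. Write $\|\cdot\|_0$ for its $L^2$ norm. A *query learner with sample size $n$* sees $S$ in full, but accesses plain examples only by adaptive statistical queries [17]. It submits $\psi(q,v,y)$ and receives its true mean up to an error of $\|\psi\|_0/\sqrt n$. The error is chosen by an oracle that knows $S$ and the centres.

The true law has density at most $A$ with respect to $P_0$. An empirical mean of $n$ examples therefore has standard deviation at most $\sqrt A$ times this tolerance.

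**A learner for known modules** — Define
$$e_r(v,y)=A\mathbf 1\{y=g_r(v)\}-1,\qquad \xi_r=\sum_s(G^{-1})_{rs}e_s.$$
The $e_r$ are centred under $P_0$ and have Gram matrix $G$. Hence $\mathbb E_v\,\xi_r(v,g_s(v))=\delta_{rs}$, and $\mathbb E[\xi_r\mid q]=\pi_r(q)$.

Fix $\eta\in(0,1)$. If $\alpha\le\eta/8$, estimate $\mathbb E[\xi_rq]$ from plain examples and normalize it to a unit vector $\hat u_r$. Otherwise set aside a fraction $1/\ell$ of $S$, and do the following for each $r$.

1. Let $w$ be the normalized mean of the remaining annotated questions of mode $r$.
2. Put $\rho_*^2=2\alpha/(1+2\alpha)$, $\theta=2\rho_*t/(1+\rho_*^2)$ and $B=\{\theta\le w^Tq\le\theta+1/t\}$. From plain examples, compute an estimate $\hat a$ of $a=\mathbb E[\xi_r\mathbf 1_BP_{w^\perp}q]$, where $P$ denotes orthogonal projection.
3. Project the mean of the held-out questions of mode $r$ onto $\operatorname{span}(w,\hat a)$, and normalize it to $\hat u_r$.

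The learner answers with the module $\arg\max_r\hat u_r^Tq$.

## 4 Sample complexity of rare program supervision

Assumptions 1–3 hold throughout, and $\eta\in(0,1)$ is fixed. Our main result is that the exponent achieved by this learner cannot be improved by statistical queries.

**Theorem 4.1 (Sample complexity for query learners).** *Suppose the modules are known and $k=o(Rm/\ln\ell)$.*

*(a) If $n\le Rm\,e^{(1-\eta)\Lambda}$, there is an oracle against which every learner making at most $e^{\ell^2}$ queries has accuracy at most $1/A+o(1)$.*

*(b) If $n\ge Rm\,e^{(1+\eta)\Lambda}$, the learner of Section 3 has accuracy $1-o(1)$ against every oracle. It makes $Rm$ queries and runs in polynomial time. It also succeeds when its queries are answered by empirical means of $n$ plain examples.*

Without the query restriction, $e^\Lambda$ is replaced by a multiple of $\ln\Lambda$.

**Theorem 4.2 (Sample complexity for unrestricted learners).** *Suppose $k=o(Rm)$, with modules known or unknown. Let*
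$$n^*=\frac{Rm\ln\Lambda}{2\ln A}.$$
*If $n\le(1-\eta)n^*$, every learner has accuracy at most $1/A+o(1)$. If $n\ge(1+\eta)n^*$, the Bayes predictor has accuracy $1-o(1)$.*

**Corollary 4.3 (Value of full supervision).** *Fix a target accuracy in $(1/A,1)$. If all examples are annotated, $\Theta(Rm)$ are necessary and sufficient, and polynomial time suffices for known modules. Compared with $k=0$, this saves a factor $\Theta(\ln\ln R)$ for unrestricted learners, and a factor $R^{1+o(1)}$ for query learners with known modules and at most $e^{\ell^2}$ queries.*

The proofs are in Appendix A. The table lists the thresholds for $n$ when $R=m^c$.

| Annotations $k$ | Unrestricted learners | Query learners |
|---|---|---|
| $0$ | $\sim Rm\ln\ln R/(2\ln A)$ | $R^{2+o(1)}m$ |
| $\alpha Rm/\ln R$, $\alpha$ fixed | $\sim Rm\ln\ln R/(2\ln A)$ | $R^{1+1/(1+4\alpha)+o(1)}m$ |
| $Rm/(\ln R)^b$, $0<b<1$ | $\sim b\,Rm\ln\ln R/(2\ln A)$ | $Rm\,e^{(1/4+o(1))(\ln R)^b}$ |

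**Discussion and scope** — The parameter $\Lambda$ has a simple meaning. Predicting the mode requires each centre to be known within an angle of about $1/\sqrt L$. The annotations locate it within about $\sqrt{\Lambda/L}$. The missing information is thus $\frac m2\ln\Lambda$ per mode, and an answer supplies at most $\ln A$. However, two gates drawn from the posterior given $S$ agree on only about a fraction $e^{-\Lambda}$ of questions. This limits what one query can extract.

Our theorems do not contradict the bounds of [1], which concern a particular network and real-valued targets. They show that, in our model, the ratio of optimal sample complexities is governed by the number of modes rather than by $\sqrt m$.

The results are asymptotic. Our question clusters are the cells of the gate, with no margin between them, and well-separated clusters would behave differently. Theorem 4.1(a) is not a lower bound for all polynomial-time algorithms. We give no efficient learner for unknown modules.

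## 5 Conclusion

For Gaussian reasoning modes, one parameter $\Lambda$ determines how many answers must accompany a small budget of programs. The cost per gate parameter is of order $\ln\Lambda$ for unrestricted learners, and $e^{(1+o(1))\Lambda}$ for query learners with known modules. It remains open whether these laws persist for strongly correlated modules, or for annotations that reveal only part of a program.

# Supplementary Material

## A Proofs of Section 4

### A.1 Geometry of the gate

Write $u_r=\gamma_r/\sqrt m$, $U=(u_r)_r$, $X_r=u_r^Tq$ and $z^\circ=\arg\max_rX_r$. Let $X_{(1)}\ge X_{(2)}$ be the two largest logits, and let $\bar\Phi$ be the standard Gaussian tail. Put
$$\lambda=7\ln\ell,\qquad t_0=t-\lambda/t,\qquad b_K=\bar\Phi^{-1}(K/R).$$
A quantity is *negligible* if it is at most $\ell^{-\omega(1)}$. Both $R^{-c}$ and $m^{-c}$ are negligible for $c>0$. An event is *very likely* if it fails with probability at most $e^{-c\ell^5}$. Constants $c,C$ may change from line to line.

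Given $q$, the logits are i.i.d. $N(0,\|q\|^2/m)$, and very likely $|\|q\|^2/m-1|\le m^{-1/3}$. So the classical limits for Gaussian extremes apply. For fixed $K$, the number of logits above $b_K$ converges to Poisson$(K)$. Also $t(X_{(1)}-X_{(2)})$ converges to an exponential law. In particular, $\mathbb P(z\ne z^\circ)\to0$.

Call $U$ *regular* if
$$|\langle u_r,u_s\rangle-\delta_{rs}|\le m^{-1/3}\ \text{ for all }r,s,\qquad \mathbb P_q(X_{(2)}<t_0+1/t)\le e^{-\ell^5}.$$
For $q$ of typical norm, the number of logits above $t_0+1/t$ is binomial with mean at least $\ell^{7-o(1)}/t\ge\ell^6$. Markov's inequality and Gaussian concentration then show that $U$ is very likely regular.

Define
$$\chi(x)=\sqrt m\,e^{-\sqrt m|x|},\qquad \phi_{rs}=\chi(X_r-X_s)\mathbf 1\{X_r,X_s\ge t_0\},\qquad \iota=\sum_r\pi_r\mathbf 1\{X_r<t_0\}.$$
Note that $\int\chi=2$. For regular $U$ and $r\ne s$,
$$\sqrt m\,\pi_r\pi_s\le\phi_{rs}+\sqrt m\,\iota,\qquad \mathbb E_q\iota\le2e^{-\ell^5},\qquad \mathbb P_q(X_r\ge t_0)\le\ell^{C}/R.\tag{1}$$

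**Lemma A.1 (Balance).** *For regular $U$, both $\mathbb P(z=r\mid U)$ and $\mathbb P(z^\circ=r\mid U)$ are $(1+o(1))/R$, uniformly in $r$.*

*Proof.* Resample the component of $q$ along $u_r$. This gives a standard Gaussian $q'$ independent of $X_r$. Let $M_r=\max_{s\ne r}u_s^Tq'$. Outside an event of probability $o(1/R)$, the other logits move by at most $3\ell m^{-1/3}$, we have $M_r\in[t_0,\ell]$, and $X_z\ge X_{(1)}-m^{-1/4}$.

Up to $o(1/R)$, both probabilities therefore lie between the two values $\mathbb P(X_r>M_r\pm2m^{-1/4})$. So they equal $(1+o(1))\mathbb E\bar\Phi(M_r)+o(1/R)$.

Replacing $M_r$ by the maximum over all $s$ changes this expectation by at most $\mathbb P(X_r\ge t_0)\bar\Phi(t_0)+e^{-\ell^5}=o(1/R)$. The new expectation does not depend on $r$, and the probabilities sum to one. ∎

**Lemma A.2 (Stability).** *Let $\hat u_r$ be unit vectors, independent of the test example given $U$. Suppose that, for some sequence $\delta\to0$, the expected number of $r$ with $\|\hat u_r-u_r\|>\delta/t$ is $o(R)$. Then $\mathbb P(\arg\max_r\hat u_r^Tq\ne z)\to0$.*

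*Proof.* Fix $K$. Put $\hat X_r=\hat u_r^Tq$ and $E_r=\{\max(X_r,\hat X_r)\ge b_K\}$. For regular $U$ we have $\mathbb P_q(E_r)=O(K/R)$. So with probability $1-o(1)$, $E_r$ occurs for no inaccurate index.

For an accurate index, $X_r-\hat X_r$ has standard deviation at most $\delta/t$. Its covariance with each of $X_r,\hat X_r$ is $O(\delta^2/t^2+m^{-1/3})$. Gaussian regression gives $\mathbb E_q|X_r-\hat X_r|\mathbf 1_{E_r}=o(1/(tR))$.

Thus $t\max_r|X_r-\hat X_r|\mathbf 1_{E_r}\to0$ in probability. The gap $X_{(1)}-X_{(2)}$ has order $1/t$, so the two maximizers differ with probability at most $\mathbb P(X_{(2)}<b_K)+o(1)$. Let $K\to\infty$. ∎

**Lemma A.3 (Local means).** *Fix a regular $U$. Let $V\ni u_r$ be a subspace of dimension at most two, with $\|P_Vu_s\|\le\ell^{-2}$ for all $s\ne r$. For every event $B$ determined by $P_Vq$,*
$$\mathbb E[\pi_r\mathbf 1_B\mathbf 1\{X_r\ge t+1/t\}]\ge\tfrac12\mathbb P(B,X_r\ge t+1/t)-e^{-\ell^2/2},\tag{2}$$
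$$\|P_{V^\perp}\mathbb E[\pi_r\mathbf 1_Bq]\|\le\ell^{-\omega(1)}\,\mathbb P(B,X_r\ge t_0)+e^{-\ell^2/3}.\tag{3}$$

*Proof.* We have $\|P_Vq\|\le\ell$ except with probability $e^{-\ell^2/2}$. Condition on such a value. Each $X_s$ with $s\ne r$ is then Gaussian, with mean at most $1/\ell$ and variance in $[1/2,1+m^{-1/3}]$. It exceeds $t$ with probability $O(1/(tR))$. A union bound gives (2).

The conditional density of $X_s$ on $[t_0,\infty)$ is at most $\ell^C/R$. By (1),
$$a_s:=\mathbb E[\mathbf 1_B\sqrt m\,\pi_r\pi_s]\le \frac{\ell^C}{R}\,\mathbb P(B,X_r\ge t_0)+2\sqrt m\,e^{-\ell^2/2}.$$
Gaussian integration by parts in $V^\perp$ shows that the vector in (3) is $-P_{V^\perp}\sum_{s\ne r}a_su_s$. By regularity, its norm is at most $R\max_sa_s\,(R^{-1}+m^{-1/3})^{1/2}$. ∎

**Lemma A.4 (Annotated means).** *Fix a regular $U$ and let $\mu_r=\mathbb E[q\mid z=r,U]$. Then $\mu_r$ is within negligible distance of $c_ru_r$, for a scalar $c_r=(1+o(1))t$.*

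*Suppose $\ell^{-2}\le\alpha\le\ell^2$. Let $\hat\mu_r$ be the mean of the annotated questions of mode $r$, and let $w_r=\hat\mu_r/\|\hat\mu_r\|$. For each $r$, with probability $1-o(1)$:*

*(i) $\|\hat\mu_r-\mu_r\|^2=(1+o(1))L/\alpha$, and $\hat\mu_r-\mu_r$ has negligible inner products with any $R$ unit vectors fixed in advance;*

*(ii) $\rho=\langle w_r,u_r\rangle$ is positive, $1-\rho^2=(1+o(1))/(1+2\alpha)$, and $\max_{s\ne r}|\langle w_r,u_s\rangle|$ is negligible.*

*Proof.* Apply (3) with $V=\operatorname{span}(u_r)$ and $B$ the whole space. With Lemma A.1, this shows that the component of $\mu_r$ orthogonal to $u_r$ is negligible. By (1), $u_r^T\mu_r\ge t_0-o(1)$. The law of $q$ given $z=r$ has density at most $2R$ with respect to the Gaussian. Jensen's inequality gives $e^{tu_r^T\mu_r}\le2Re^{t^2\|u_r\|^2/2}$, which is the matching upper bound.

With probability $1-o(1)$, mode $r$ has $N=(1+o(1))\alpha m/L=m^{1+o(1)}$ examples. The density bound shows that unit linear functionals of each are sub-Gaussian with norm $O(t)$. This proves the claim on inner products.

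It also shows that very likely all these examples satisfy $\|q_j-\mu_r\|^2=(1+o(1))m$. The cross terms in $\|\sum_j(q_j-\mu_r)\|^2$ have total mean zero and variance $O(N^2mL^2)=o((Nm)^2)$. This proves (i). Part (ii) follows by applying (i) to the directions of $u_1,\dots,u_R$. ∎

### A.2 Proof of Theorem 4.1(a)

The hypothesis on $k$ gives $\lambda=o(\Lambda)$. Put
$$\delta=\eta/4,\qquad\sigma^2=\frac1{1+2\alpha},\qquad \bar\rho=1-(1-\delta)\sigma^2,\qquad\kappa=R^{-2/(1+\bar\rho)}.$$
Since $\sigma^2/(2-\sigma^2)=\Lambda/L$, we have
$$R^{-2}\le\kappa\le e^{-(1-2\delta)\Lambda}/R,\qquad 1-\bar\rho\ge1/L.\tag{4}$$
We show that an oracle can answer every query with a posterior mean, which tells the learner too little.

**Step 1: a product posterior.** Generate each annotated mode as $z_j=\arg\max_s(u_s^Tq_j+\epsilon_{js}/\sqrt m)$, with independent Gumbel variables $\epsilon_{js}$. Let $S^+$ consist of $S$, these variables and the winning logits $u_{z_j}^Tq_j$. Let $\nu$ be the law of $U$ given $S^+$.

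Each example imposes one linear equation on its winning centre and one linear inequality on each other centre. So $\nu$ is a product over the centres. It is also a Gaussian of covariance $I/m$ on an affine subspace, restricted to a convex set.

By the Bakry–Émery criterion, such a measure satisfies a log-Sobolev inequality with constant $O(1/m)$. The moment inequality of [14] then states that, for smooth Lipschitz $F$ and $p\ge2$,
$$\|F-\nu F\|_{L^p(\nu)}\le C\sqrt{p/m}\;\big\|\,\|\nabla F\|\,\big\|_{L^p(\nu)}.\tag{5}$$

**Step 2: two posterior samples stay apart.** Let $U'$ be a conditionally independent sample from $\nu$. Call $(U,U')$ *good* if both are regular and
$$|\langle u_r,u_s'\rangle|\le m^{-1/3}\quad(r\ne s),\qquad |\langle u_r,u_r'\rangle|\le\bar\rho\quad(\text{all }r).$$
We claim that the pair is very likely good. Since $\nu$ is a product, $(u_r,u_s')$ has the same law as $(u_r,u_s)$ for $r\ne s$. Only the last condition needs proof.

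Fix $r$. Let $\Pi$ project onto the orthogonal complement of the annotated questions of mode $r$. We show that, for any vector $a$ computed from $S^+$ and independent randomness, very likely
$$\|\Pi(u_r-a)\|^2\ge(1-\delta/3)(\sigma^2+\|\Pi a\|^2).\tag{6}$$

By (1) and Lemma A.1, the following event $\mathcal E$ is very likely: $U$ is regular, all winning logits are at least $t_0$, and mode $r$ has at most $\bar N=(1+o(1))k/R+m^{3/4}$ examples. Note that $\bar N=O(m/\Lambda)$.

Fix $I\subseteq\{1,\dots,k\}$ with $|I|\le\bar N$. Let $\mathbb P_I$ be the law obtained by drawing $q_j\sim N(tu_r,I_m)$ for $j\in I$, with everything else unchanged. On $\mathcal E\cap\{\{j:z_j=r\}=I\}$,
$$\frac{d\mathbb P}{d\mathbb P_I}=\prod_{j\in I}e^{t^2\|u_r\|^2/2-tu_r^Tq_j}\le\Big(\frac{e^{\lambda+1}}R\Big)^{|I|}.$$
On this event, $S^+$ is a fixed function of
$$D_I=\big((u_s)_{s\ne r},\ (q_j,v_j,\epsilon_j)_{j\le k},\ (u_r^Tq_j)_{j\in I}\big).$$
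Use that function to define $a$ everywhere, and take $\Pi$ to be the projection orthogonal to $(q_j)_{j\in I}$.

Under $\mathbb P_I$, given the questions, $u_r$ is isotropic Gaussian with precision $m+2L|I|$ and mean in the span of $(q_j)_{j\in I}$. Hence, given $D_I$,
$$\Pi u_r\sim N\big(0,\ \Pi/(m+2L|I|)\big).$$
Its expected squared norm is $(m-|I|)/(m+2L|I|)\ge(1-o(1))\sigma^2$. A noncentral chi-square with $d$ degrees of freedom falls below $1-\varepsilon$ times its mean with probability at most $e^{-c\varepsilon^2d}$. So (6) fails under $\mathbb P_I$ with probability at most $e^{-cm}$.

Summing over $I$, the probability that $\mathcal E$ holds and (6) fails is at most
$$e^{-cm}\sum_{N\le\bar N}\binom kN\Big(\frac{e^{\lambda+1}}R\Big)^N\le e^{-cm+(\lambda+1)\bar N+k/R}=e^{-cm+o(m)}.$$
This proves (6).

Taking $a=0$ bounds $\|\Pi u_r\|$ from below, and by symmetry also $\|\Pi u_r'\|$. Taking $a=\pm u_r'$ then gives $\|u_r\pm u_r'\|^2\ge2(1-\delta/3)^2\sigma^2$. Together with regularity, this gives $|\langle u_r,u_r'\rangle|\le\bar\rho$.

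By Markov's inequality, with probability $1-o(1)$ over $S^+$, the pairs that are not good have $\nu\otimes\nu$-measure at most $e^{-c\ell^5}$. Fix such an $S^+$.

**Step 3: their decision boundaries barely overlap.** Take a good pair, and use primes for quantities built from $U'$. Let $r\ne s$, $r'\ne s'$ and $j=|\{r,s\}\cap\{r',s'\}|$. We claim
$$\mathbb E_q[\phi_{rs}\phi'_{r's'}]\le\ell^C\kappa^jR^{-(4-2j)},\qquad \mathbb P_q(X_r,X_r'\ge t_0)\le\ell^C\kappa.\tag{7}$$

Let $\Sigma$ be the covariance of $(X_r,X_s,X'_{r'},X'_{s'})$. Up to entries $O(m^{-1/3})$, it has unit diagonal, $j$ pairs of coordinates with correlation at most $\bar\rho$ in absolute value, and no other correlations. By (4), its least eigenvalue is at least $1/(2L)$. So for every $\vartheta\in\mathbb R^4$, the Gaussian density at $x$ is at most
$$CL^2\exp\big(\vartheta^T\Sigma\vartheta/2-\vartheta^Tx\big).$$

Take $\vartheta_i=t/(1+\bar\rho)$ on paired coordinates and $\vartheta_i=t$ on the others. At $x=t_0\mathbf 1$, up to $o(1)$, each unpaired coordinate contributes $-L+\lambda$ to the exponent. Each pair contributes at most $-2L/(1+\bar\rho)+2\lambda$. Since all $\vartheta_i\ge1$,
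$$\int_{[t_0,\infty)^4}\chi(x_1-x_2)\chi(x_3-x_4)\,e^{-\vartheta^T(x-t_0\mathbf 1)}\,dx\le4.$$
This proves the first bound. The second is the Chernoff bound for one pair, with the same weights.

Define an operator from $R$-tuples of functions in $L^2(q)$ to $\mathbb R^R$ by
$$(J_Uf)_r=\sum_{s\ne r}\mathbb E_q[\phi_{rs}(f_r+f_s)].$$
Its norm is always at most $(Rm)^C$. The matrix $J_UJ_{U'}^*$ has $(r,r')$ entry
$$\sum_{s\ne r,\ s'\ne r'}|\{r,s\}\cap\{r',s'\}|\ \mathbb E_q[\phi_{rs}\phi'_{r's'}].$$
For fixed $(r,s)$, at most $4R$ ordered pairs $(r',s')$ have $j=1$, and two have $j=2$. By (7), all row and column sums are at most $4\ell^C(\kappa+R\kappa^2)$. Since $R\kappa\le1$, Schur's test gives, for good pairs,
$$\|J_UJ_{U'}^*\|\le\beta:=\ell^{C}\kappa.\tag{8}$$

**Step 4: every query concentrates.** For a query $\psi$, let $\psi_r(q)=\mathbb E_{P_0}[\psi e_r\mid q]$. Its true mean is $\mathbb E_{P_0}\psi+F(U)$, where
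$$F(U)=\sum_r\mathbb E_q[\pi_r\psi_r].$$
Assumption 2 gives $\sum_r\|\psi_r\|_2^2\le C\|\psi\|_0^2$. Rescale so that $f=(|\psi_r|)_r$ has norm one. Differentiating the soft-max,
$$\nabla_{u_r}F=\sum_{s\ne r}\mathbb E_q\big[\sqrt m\,\pi_r\pi_s(\psi_r-\psi_s)\,q\big].$$
Thus $\|\nabla F\|\le(Rm)^C$ everywhere.

Test this formula against a unit vector $e$, and split according to whether $|e^Tq|\le\ell$. For regular $U$, (1) and Cauchy–Schwarz give
$$\|\nabla F(U)\|\le\ell\,\|J_Uf\|+(Rm)^Ce^{-\ell^2/4}.\tag{9}$$

Let $E=\{U:\|J_Uf\|^2>2\beta\}$, and suppose $\nu(E)>0$. On $E$, put $h_U=J_U^*J_Uf/\|J_Uf\|$, so that $\langle h_U,f\rangle>\sqrt{2\beta}$. By (8),
$$2\beta\le\|\mathbb E_\nu[h_U\mid E]\|^2=\mathbb E_{\nu\otimes\nu}[\langle h_U,h_{U'}\rangle\mid E\times E]\le\beta+\frac{(Rm)^Ce^{-c\ell^5}}{\nu(E)^2}.$$
Hence $\nu(E)\le e^{-c\ell^5}$, with a smaller $c$.

Take $p=\ell^3$. By (9) and the global gradient bound, the $L^p(\nu)$ norm of $\|\nabla F\|$ is at most $\ell^C\sqrt\kappa$. Apply (5) and Markov's inequality, and undo the rescaling:
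$$\nu\Big(|F-\nu F|>\ell^C\sqrt{\kappa/m}\,\|\psi\|_0\Big)\le e^{-\ell^3}.\tag{10}$$
By (4), $n\kappa/m\le e^{-\eta\Lambda/2}$, which is negligible. So the deviation in (10) is eventually below the tolerance.

**Step 5: the oracle.** The oracle returns $\mathbb E_{P_0}\psi+\nu F$ whenever this is within tolerance, and the true mean otherwise.

Fix the learner's coins, and simulate the run in which every reply is this posterior mean. Its queries and its output $\hat y$ depend only on $S^+$. By (10), the real run differs from it with probability at most $e^{\ell^2-\ell^3}$.

Finally take $\psi=\mathbf 1\{y=\hat y(q,v)\}$. By Cauchy–Schwarz, the posterior accuracy of $\hat y$ is
$$\frac1A+\nu F\le\frac1A+C\Big(\mathbb E_{\nu\otimes\nu}\sum_r\mathbb E_q[\pi_r\pi_r']\Big)^{1/2}.$$
By (1), (7) and (4), the expression in parentheses is at most $\ell^CR\kappa+o(1)=o(1)$. ∎

### A.3 Proof of Theorem 4.1(b)

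Fix a regular $U$. By Lemma A.2, it suffices to show that, for each $r$, $\|\hat u_r-u_r\|$ is negligible with probability $1-o(1)$. The bounds on query errors below also hold in mean square for empirical means, so Markov's inequality covers that case.

**The case $\alpha\le\eta/8$.** Here $n\ge R^{2+\eta/3}m$. By Lemma A.1, $\mathbb E[\xi_rq]$ is $\mu_r$ times a scalar $(1+o(1))/R$. It is estimated with error at most $C\sqrt{m/n}\le CR^{-1-\eta/6}$. Lemma A.4 finishes this case.

**The case $\alpha>\eta/8$.** Lemma A.4 applies to both parts of $S$. Condition on $w$ satisfying part (ii). Write $u_r=\rho w+\varsigma e$, with $e\perp w$ a unit vector and $\varsigma>0$. Then
$$\varsigma^2=(1+o(1))(1-\rho_*^2)\ge1/L,\qquad \rho-\rho_*=o(\Lambda/L).$$
So $V=\operatorname{span}(w,e)$ satisfies the hypothesis of Lemma A.3.

Put $\zeta^2=2\Lambda/(1+\rho_*^2)$. From $\Lambda/L=(1-\rho_*^2)/(1+\rho_*^2)$ we get
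$$t-\rho_*\theta=\frac{2\Lambda}t,\qquad \frac{2\Lambda}{t\varsigma}=(1+o(1))\zeta,\qquad\frac{\theta^2}2+\zeta^2=L+\Lambda.$$
Recall that $\lambda=o(\Lambda)$. On $B$, uniformly over $x\in[t_0,t+1/t]$, the condition $X_r\ge x$ therefore reads
$$e^Tq\ge\frac{x-\rho\,w^Tq}\varsigma=(1+o(1))\zeta.\tag{11}$$

Let $p_1=\mathbb P(B,X_r\ge t+1/t)$. Since $\mathbb P(B)$ is of order $e^{-\theta^2/2}/t$,
$$\frac{p_1^2}{\mathbb P(B)}=e^{-\theta^2/2-\zeta^2+o(\Lambda)}=\frac{e^{-\Lambda+o(\Lambda)}}R.\tag{12}$$
In particular $p_1\ge R^{-3}$.

The levels in (11) for $x=t_0$ and $x=t+1/t$ differ by $(\lambda+1)/(t\varsigma)$. The Gaussian hazard rate between them is $O(\zeta)$, and $\zeta/(t\varsigma)=O(1)$. Hence $\mathbb P(B,X_r\ge t_0)\le\ell^Cp_1$.

Now $a=\mathbb E[\pi_r\mathbf 1_BP_{w^\perp}q]$. By (11), $e^Tq\ge1$ on $B\cap\{X_r\ge t_0\}$. So (1) and (2) give $\langle a,e\rangle\ge p_1/3$. By (3), the rest of $a$ is a negligible multiple of $p_1$.

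Each coordinate query has squared norm at most $C\,\mathbb P(B)$. By (12),
$$\frac{\|\hat a-a\|^2}{p_1^2}\le\frac{Cm\,\mathbb P(B)}{np_1^2}\le e^{-\eta\Lambda+o(\Lambda)},$$
which is negligible. Thus the projection onto $\operatorname{span}(w,\hat a)$ is negligibly close to $P_V$ in operator norm.

The held-out mean is independent of $V$ given $U$. By Lemma A.4, with probability $1-o(1)$ its norm is at most $\ell^C$ and its projection onto $V$ is negligibly close to $c_ru_r$. Normalizing proves the claim. ∎

### A.4 Proof of Theorem 4.2

Write $x_i=(q_i,v_i)$ and $y_i$ for the plain examples, and let $H_n=H(y^n\mid x^n,S)$, in nats. We bound this entropy from both sides.

**Upper bound.** We show that, if $k\le Rm$ and $n/(Rm)\to\infty$, then
$$H_n\le\tfrac12Rm\ln\Lambda+o(n).\tag{13}$$
Here $\Lambda\ge1/5$. With probability $1-o(1)$, $u_r/\|u_r\|$ is within $C\sqrt{\Lambda/L}$ of a unit vector determined by $S$. This is trivial for $\alpha\le1$, and follows from Lemma A.4 otherwise.

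That spherical cap has a $(\delta/t)$-net of size $(C\sqrt\Lambda/\delta)^m$. Let $\Theta$ record, for every $r$, the nearest net point and a $\delta$-approximation of $g_r$. Then
$$H(\Theta\mid S)\le\tfrac12Rm\ln\Lambda+C_\delta Rm.$$
Let $\delta\to0$ so slowly that $C_\delta Rm=o(n)$. By Lemma A.2, $\Theta$ predicts each answer with error $o(1)$. Fano's inequality gives $H(y^n\mid x^n,\Theta)=o(n)$, which proves (13).

**Lower bound.** Now let $k=o(Rm)$ and $N=\lfloor n^*\rfloor$. Then $\Lambda\to\infty$ and $Rm=o(N)$. We show that
$$H_N\ge(1-o(1))N\ln A.\tag{14}$$
Conditioning reduces entropy, so we may treat the modules as known.

*Replacing annotations by Gaussian side information.* Put $\tau^2=\Lambda/L$. Write $U=\sqrt{1-\tau^2}\,U^0+\tau U^1$, with $U^0,U^1$ independent draws from the prior. We first prove
$$H(z\mid q,U^0)\le C\Lambda.\tag{15}$$

Let $Z_s=\gamma_s^Tq/\|q\|$, and define $Z_s^0$ likewise from $U^0$. Then $Z^0=\sqrt{1-\tau^2}\,Z+\tau Z''$, where $Z''$ is standard Gaussian and independent of $(q,Z,z)$.

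Put $b=b_1$ and $W(x)=e^{-2b(b-x)_+}$. With $\varphi$ the Gaussian density, $R\,\mathbb EW(Z_1^0)\le1+R\varphi(b)/b\le3$. Predict $z=s$ with probability proportional to $W(Z_s^0)$. The cross-entropy bound gives
$$H(z\mid q,U^0)\le\ln3+2b\,\mathbb E(b-Z^0_z)_+\le\ln3+2b\big(\mathbb E(b-Z_z)_++\tau^2b+\tau\big).$$

For $0\le x\le b$, we have $\mathbb P(\max_sZ_s<b-x)\le\exp(-e^{bx/2})$. The negative part of the maximum has mean at most $2^{1-R}$. So $\mathbb E(b-\max_sZ_s)_+=O(1/b)$. The soft-max satisfies $\mathbb E[\max_sZ_s-Z_z\mid q]\le L/\|q\|$. Thus $\mathbb E(b-Z_z)_+=O(1/b)$, and (15) follows.

By (15), the annotated modes carry at most $Ck\Lambda=O(Rm)$ nats once $U^0$ and the inputs are given. By Fano's inequality, replacing each $y_i$ by $y_i^\circ=g_{z_i^\circ}(v_i)$ costs $o(N)$. Writing $Y=(y_i^\circ)_{i\le N}$, we obtain
$$H_N\ge H(Y\mid x^N,U^0)-o(N).\tag{16}$$

*A second moment.* Fix a small $\delta>0$. Choose $K$ with $e^{-K}\le\delta^2/2$, and then $D$ with $Ke^{-D/4}\le\delta/2$.

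Let $\mathcal T$ be the set of regular $U$ with $\mathbb P_q(X_{(1)}<b_K)\le\delta$. By Markov's inequality, eventually $\mathbb P(U\in\mathcal T)\ge1-\delta$. Let $\mathcal B$ be the event that the empirical law of $z_1^\circ,\dots,z_N^\circ$ is within total variation $\delta$ of uniform. Lemma A.1 and $N/R\to\infty$ give $\mathbb P(\mathcal B)\to1$.

Let $U'$ now be an independent copy of $U$ given $U^0$, with answers $Y'$ on the same inputs. Put
$$T=\{r:\|u_r-u_r'\|^2\le D/L\}.$$
Suppose $U,U'\in\mathcal T$. For $r\notin T$, the variable $(X_r+X_r')/2$ has variance at most $1+m^{-1/3}-D/(4L)$. So
$$\mathbb P_q(X_r,X_r'\ge b_K)\le(1+o(1))Ke^{-D/4}/R.$$
Consequently $\mathbb P_q(z^\circ=z'^\circ\notin T)\le3\delta$. Distinct modules agree with probability $(1+o(1))/A$. Therefore
$$\mathbb E_{q,v}\Big[\mathbf 1\{y^\circ=y'^\circ\}\,A^{\mathbf 1\{z^\circ\notin T\}}\Big]\le1+4A\delta.$$
On $\mathcal B$, at least $N(1-|T|/R-\delta)$ examples have $z_i^\circ\notin T$. Multiplying over the examples gives
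$$\mathbb P(Y=Y',\mathcal B\mid U,U')\le A^{-N}e^{5A\delta N}A^{N|T|/R}.$$

Given $(U^0,U)$, the events $r\in T$ are independent. Each has probability at most $(eD/\Lambda)^{m/2}$, because $u_r'$ has covariance $\tau^2I/m$. Since $A^{N/R}\le\Lambda^{m/2}$,
$$\mathbb EA^{N|T|/R}\le\big(1+(eD)^{m/2}\big)^R=e^{o(N)}.$$

Let $p$ be the law of $Y$ given $(x^N,U^0)$. Let $\tilde p$ be its part on the event $\{U\in\mathcal T\}\cap\mathcal B$. We have shown that eventually
$$\mathbb E\sum_y\tilde p(y)^2\le A^{-N}e^{6A\delta N}.$$
At most $A^Ne^{-8A\delta N}$ strings have $p(y)\ge A^{-N}e^{8A\delta N}$. By Cauchy–Schwarz, their expected $\tilde p$-mass is at most $e^{-A\delta N}$. Hence
$$H(Y\mid x^N,U^0)\ge(1-\delta-o(1))\,N(\ln A-8A\delta).$$
Letting $\delta\to0$ and using (16) proves (14).

**From entropy to accuracy.** The increment $h_n=H_{n+1}-H_n$ is the conditional entropy of a test answer after $n$ plain examples. By exchangeability it is nonincreasing, and it is at most $\ln A$.

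If $n\le(1-\eta)n^*$, then $H_N\le n\ln A+(N-n)h_n$. So (14) forces $h_n\to\ln A$. By Pinsker's inequality, every learner has accuracy at most $1/A+o(1)$.

If $n=\lceil(1+\eta)n^*\rceil$, then (13) and (14) give $(n-N)h_n\le H_n-H_N=o(N)$. So $h_n\to0$, and the same holds for larger $n$. The Bayes error is at most $h_n$, because $1-\max_yp(y)\le H(p)$. ∎

### A.5 Proof of Corollary 4.3

If $k=o(Rm)$, Theorem 4.2 with $n=0$ gives accuracy at most $1/A+o(1)$.

Suppose $k/(Rm)\to\infty$. Keep $Rm$ annotations and treat the other $n$ examples as plain. By (13), $nh_n\le H_n=o(n)$, so the Bayes error vanishes.

For known modules, discard examples until $\alpha\le\ell^2$, and take $\hat u_r=w_r$. Lemma A.4 gives $\|w_r-u_r\|^2=O(1/\alpha)=o(1/L)$ with probability $1-o(1)$. So this polynomial-time learner succeeds by Lemma A.2.

These statements hold along every subsequence, so the fully annotated sample complexity is $\Theta(Rm)$. The two ratios follow from Theorems 4.1 and 4.2 with $k=0$, where $\Lambda=\ln R$. ∎
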